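# Hidden Solutions: When Sample Complexity Decides Fixed-Parameter Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

Every search problem gives rise to a learning problem, in which a solution of size at most $k$ is hidden and instances are labeled by whether it solves them. Ganian, Khazaliya and Simonov studied such problems through consistency checking. They found that fixed-parameter learnability bears little relation to the complexity of the underlying search problem, and noted that little is known about which problems have it.

We characterize fixed-parameter learnability for all isomorphism-invariant problems that respect disjoint unions or allow padding, with no definability assumption. Under a non-uniform, almost-everywhere form of $\mathsf{FPT}\neq\mathsf{W[1]}$, such a problem is properly learnable in fixed-parameter time if and only if its VC dimension is $o(\log n)$ for every fixed $k$ and a two-sample special case of consistency checking is tractable. If the first condition fails, the dimension jumps to $\Omega(k\log n)$ for infinitely many $n$. When samples may use subsets of the vertex set, the characterization covers every isomorphism-invariant problem. For MSO-definable problems on graphs of bounded treewidth it is decidable and needs only $\mathsf{FPT}\neq\mathsf{W[1]}$. We also show that improperly learning a hidden feedback vertex set is equivalent to learning juntas.

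## 1 Introduction

A PAC learning algorithm [23] consumes two resources, samples and time. The number of samples it needs is governed by the VC dimension [4]. No comparable quantity is known for time, and efficient learnability is usually settled one problem at a time.

This is also the state of the parameterized theory of PAC learning introduced by Brand, Ganian and Simonov [6]. There, fixed-parameter learnability corresponds to the tractability of *consistency checking*, the task of finding a solution that agrees with given positive and negative instances. Ganian, Khazaliya and Simonov [13] examined seven graph problems from this perspective and found an irregular picture. For instance, Matching becomes $\mathsf{W[2]}$-hard, and on graphs of bounded degree Independent Set is hard while Dominating Set is tractable. They closed by pointing out how little is known about membership in the class $\mathsf{FPT\text{-}PAC}$. This article characterizes membership for two very general families of problems.

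**Hidden Solutions by Example.** Suppose that a set $S$ of at most $k$ out of $n$ vertices is hidden, and each sample tells us whether $S$ is a vertex cover of some graph. A graph has at most $2^k$ minimal vertex covers of size at most $k$, and the vertices outside of these covers are interchangeable. Each sample is therefore a question about a bounded set of vertices, which we call its *kernel*. It follows that few samples suffice, and also that branching finds a consistent set quickly.

Now let the label say whether $S$ is a feedback vertex set. A cycle together with isolated vertices asks whether $S$ meets a prescribed set of any size. Such questions raise the VC dimension to order $k\log n$, and they also encode Hitting Set [6]. We will show that this link between statistical and computational behavior is a general one.

**The Boundary of Fixed-Parameter Learnability.** We consider problems whose solutions are sets of vertices, edges or hyperedges, and which are verified by an arbitrary polynomial-time predicate that respects isomorphisms. Such a problem is *additive* if two instances can be placed side by side and solved independently. It is *paddable* if one can add vertices that do not matter. Vertex Cover, Dominating Set, Independent Set, Matching, 2-Coloring and Odd Cycle Transversal are all additive. Every problem becomes paddable if a sample may use only a part of the vertex set.

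Our main result (Theorem 16) states the following under Hypothesis 6, a strong form of $\mathsf{FPT}\neq\mathsf{W[1]}$.

> An additive or paddable problem is in $\mathsf{FPT\text{-}PAC}$ if and only if its VC dimension is $o(\log n)$ for every fixed $k$, and one can test in randomized fixed-parameter time whether two vertices of an instance are interchangeable.

The test is consistency checking with one positive and one negative sample. Apart from this special case, the computational question is decided by sample complexity alone. Both directions fail if the two closure properties are dropped (Proposition 17).

The main obstacle in the lower bound is that we know nothing about the predicate, so we cannot design gadgets that exclude unintended solutions. Our reductions instead use permuted copies of a single instance. A set can distinguish two copies only by touching a vertex moved by the permutation. This yields soundness up to a constant factor, and the parameterized inapproximability of Hitting Set absorbs that factor. For the algorithm, we prove that small VC dimension forces all large instances of a given size to have the same one of two simple shapes.

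We then turn to more concrete families, summarized in Table 1. For monotone additive problems the obstruction extends to *improper* learning, where the hypothesis need not be a solution. There we give a reduction from learning juntas, a problem singled out for future work in [13]. For Feedback Vertex Set and many related problems we also give a reduction in the opposite direction (Corollary 22).

| Family of problems | Consistency checking is FPT exactly when | Result |
|---|---|---|
| Additive or paddable | VC dimension is $o(\log n)$ for each $k$, and Twin Test is FPT | Thm. 16 |
| Arbitrary, with samples on vertex subsets | the same conditions hold | Thm. 16 |
| Additive or paddable MSO problems on bounded treewidth | VC dimension is bounded for each $k$; this is decidable | Cor. 19 |
| Deletion to a hereditary class closed under disjoint unions | the class has finitely many minimal forbidden induced subgraphs | Cor. 22 |

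**Table 1.** The characterizations obtained in this article. The third row assumes $\mathsf{FPT}\neq\mathsf{W[1]}$, and the others assume Hypothesis 6.

**Related Work.** The closest results are those of [6, 13]. In particular, [6] shows that deletion sets are learnable for classes with finitely many forbidden induced subgraphs, and that feedback vertex sets are hard to learn properly. Our algorithm reuses the branching of [6] and the enumeration that [13] applies to Split Graph. Our kernels are related to the full kernels of Damaschke [11].

Blum, Chalasani and Jackson [3] classified proper polynomial-time learnability for concepts that are symmetric in a hidden set of variables. Parameterized dichotomies are known for constraint satisfaction with bounded solution size [7, 20] or few variables [15]. These start from a finite constraint language, whereas a sample here is a constraint of unbounded arity. Van Bergerem, Grohe and Runde [2] study the learning of MSO formulas over a single background graph, while in our setting each sample is a different graph.

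## 2 Preliminaries

We refer to [10] for parameterized complexity and write $[m]=\{1,\dots,m\}$. Logarithms are binary. In our general results, the factor $g(k)$ in a fixed-parameter running time need not be computable. It is computable in the consistency checking algorithms of Corollaries 19 and 22.

### 2.1 Search Problems and Consistency Checking

Fix an integer $\rho\geq1$. An *item* on a vertex set $V$ is a $\rho$-element subset of $V$, and a *candidate* is a set of items. Thus $\rho=1$ gives vertex sets and $\rho=2$ gives edge sets. A candidate $S$ *touches* the vertices in the union $V(S)$ of its items. We write $S[U]$ for the set of items of $S$ contained in $U$, and $S-w$ for the set of those not containing the vertex $w$.

**Definition 1.** A *search problem* $\mathcal P$ consists of a class of *instances* and a polynomial-time predicate $f$. The instances are finite structures over a fixed relational signature (for example, graphs), and the class is closed under isomorphism. For an instance $I$ and a candidate $S$ on its vertex set $V(I)$, we have $f_I(S)\in\{0,1\}$, and $f_{\pi I}(\pi S)=f_I(S)$ for every renaming $\pi$ of the vertices. We call $S$ a *solution* of $I$ if $f_I(S)=1$.

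> **ConsCheck: $\mathcal P$**
> **Input:** A set $\mathcal I=(I_i,\lambda_i)_{i\in[t]}$ of instances on a common $n$-element vertex set with labels $\lambda_i\in\{0,1\}$, and an integer $k\geq1$.
> **Parameter:** $k$.
> **Output:** A candidate $S$ with $|S|\leq k$ and $f_{I_i}(S)=\lambda_i$ for all $i$, if one exists.

We ask for size at most $k$, which is the requirement placed on a learner's hypothesis in [6, 13]. Prescribing the size exactly can change the complexity, as the proof of Proposition 17 shows.

**Definition 2.** The problem $\mathcal P$ is

- *paddable* if for every instance $I$ and every finite $V'\supseteq V(I)$ there is an instance $M$ on $V'$ with $f_M(S)=f_I(S[V(I)])$ for all $S$;
- *additive* if for all instances $I_1,I_2$ on disjoint sets $V_1,V_2$ there is an instance $M=I_1\oplus I_2$ on $V_1\cup V_2$ with
$$f_M(S_1\cup S_2)=f_{I_1}(S_1)\cdot f_{I_2}(S_2)$$
for all candidates $S_1$ on $V_1$ and $S_2$ on $V_2$. For $\rho\geq2$ we also require that *crossing* items, which meet both $V_1$ and $V_2$, are either all ignored by $f_M$ or all absent from the solutions of $M$.

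Typically, padding adds isolated vertices and $\oplus$ is the disjoint union. Edge deletion problems ignore crossing items, and Matching forbids them.

For any problem $\mathcal P$, let an instance of $\mathcal P^\circ$ be a set $V$ together with an instance $I$ of $\mathcal P$ on a marked subset of $V$. It evaluates a candidate $S$ as $f_I(S[V(I)])$. This is the model in which samples may use vertex subsets, and $\mathcal P^\circ$ is always paddable.

### 2.2 Parameterized PAC-Learning

A learner for $\mathcal P$ receives $n,k,\varepsilon,\delta$ and can draw pairs $(I,f_I(S^*))$. Here $S^*$ is a hidden candidate of size at most $k$, and $I$ comes from an unknown distribution over the instances on $[n]$. With probability at least $1-\delta$, the learner must output a hypothesis with error at most $\varepsilon$. A *proper* learner outputs a candidate of size at most $k$, and an *improper* learner may output any circuit.

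Following [6], $\mathcal P$ is in $\mathsf{FPT\text{-}PAC}$ if it has a proper learner running in time $g(k)\cdot\mathrm{poly}(n,1/\varepsilon,1/\delta)$. It is in $\mathsf{FPT\text{-}PAC_{time}}$ if, in addition, the number of samples is polynomial.

A set of instances is *shattered* if each of its labelings is produced by a candidate of size at most $k$. The *VC dimension* $d_k(n)$ is the largest size of a shattered set of instances on $[n]$. For fixed small $\varepsilon$ and $\delta$, the optimal number of samples has order $d_k(n)$ [4]. There are at most $(n+1)^{\rho k}$ candidates, so $d_k(n)\leq\rho k\log(n+1)$.

**Definition 3.** The problem $\mathcal P$ is *tame* if $d_k(n)=o(\log n)$ for every fixed $k$. Otherwise it is *wild*.

**Fact 4 ([6, 22]).** If $\mathcal P\in\mathsf{FPT\text{-}PAC}$, then ConsCheck: $\mathcal P$ has a randomized fixed-parameter algorithm. If ConsCheck: $\mathcal P$ has such an algorithm, then $\mathcal P\in\mathsf{FPT\text{-}PAC_{time}}$.

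For the first statement, one runs the learner on the uniform distribution over $\mathcal I$ with $\varepsilon=1/(t+1)$ and verifies its output. For the second, one fits $O((k\log(n+1)+\log(1/\delta))/\varepsilon)$ samples.

### 2.3 Sources of Hardness

An instance of Hitting Set is a family $\mathcal A$ of subsets of $[m]$ with a parameter $r$. A hitting set is *exact* if it meets each member of $\mathcal A$ in exactly one element.

**Fact 5.** Let $\gamma\geq1$ be a constant.

1. It is $\mathsf{W[1]}$-hard to distinguish families with an exact hitting set of size at most $r$ from families with no hitting set of size at most $\gamma r$ (Liu, Chen, Li, Lin and Zheng [19], building on [14]).
2. Without the word "exact", the same task is $\mathsf{W[2]}$-hard (Lin, Ren, Sun and Wang [18]).
3. Under the Exponential Time Hypothesis (ETH), for all computable $g,h$, no algorithm running in time $g(r)\cdot(m+|\mathcal A|)^{o(r)}$ finds a hitting set of size at most $h(r)$ whenever one of size at most $r$ exists (Karthik, Laekhanukit and Manurangsi [16]).

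The cited papers state these results for Exact Cover, Set Cover and Dominating Set, respectively.

An arbitrary problem may be wild only on rare instances that are difficult to find. To cover such problems, we use the non-uniform, almost-everywhere form of $\mathsf{FPT}\neq\mathsf{W[1]}$.

**Hypothesis 6.** For every $c$ there is a $q$ such that, for all sufficiently large $N$, no circuit of size $N^c$ decides whether an $N$-vertex graph has a clique on $q$ vertices.

By the standard reduction to Clique [10, Chapter 14], this holds if $n$-variable 3-SAT requires circuits of size $2^{\Omega(n)}$ for all large $n$.

## 3 Sample Complexity: Twins and Kernels

We first translate the VC dimension into a property of individual instances.

**Definition 7.** Vertices $u,v$ of an instance $I$ are *$k$-twins* if the transposition $\tau=(u\,v)$ satisfies $f_I(\tau S)=f_I(S)$ whenever $|S|\leq k$. This is an equivalence relation, since $(u\,w)=(u\,v)(v\,w)(u\,v)$. The *$k$-kernel* of $I$ is the complement of a largest equivalence class. We write $\kappa_k(n)$ for the maximum size of the $k$-kernel of an $n$-vertex instance.

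> **Twin Test: $\mathcal P$**
> **Input:** An instance $I$, two vertices $u,v$, and an integer $k$.
> **Parameter:** $k$.
> **Output:** Whether $u$ and $v$ are $k$-twins in $I$.

The vertices fail to be $k$-twins precisely when a candidate of size at most $k$ is consistent with $(I,1)$ and $(\tau I,0)$. Hence Twin Test is a two-sample case of consistency checking.

We say that $I$ has *$m$ switches at level $k$* if there are

- pairwise disjoint vertex sets $C,Q_1,\dots,Q_m$,
- candidates $Y,S_1,\dots,S_m$ of size at most $k$, and
- for each $i\in[m]$, a transposition $\tau_i$ of two vertices of $Q_i$,

such that for all $i\in[m]$,
$$V(S_i)\subseteq C\cup Q_i,\qquad S_i[C]=Y,\qquad f_I(S_i)=1,\qquad f_I(\tau_iS_i)=0.$$
For $A\subseteq[m]$, let $\tau_A$ be the product of the $\tau_j$ with $j\in A$. Then $\tau_AS_i$ equals $\tau_iS_i$ if $i\in A$, and $S_i$ otherwise. Since $\tau_A$ is its own inverse,
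$$f_{\tau_AI}(S_i)=f_I(\tau_AS_i)=1\iff i\notin A.\tag{1}$$

**Lemma 8.** *For every $k$ there is a constant $c$ such that every instance whose $k$-kernel has at least $c\,m^c$ vertices has $m$ switches at level $k$. For fixed $k$, they can be found in polynomial time.*

*Proof.* Let $\kappa$ be the size of the kernel. Choose a maximal collection of disjoint pairs $\{u_i,v_i\}$ of vertices that are not $k$-twins. The remaining vertices lie in a single class, so there are at least $\kappa/2$ pairs. For each pair, let $\tau_i=(u_i\,v_i)$ and choose $S_i$ with $|S_i|\leq k$, $f_I(S_i)=1$ and $f_I(\tau_iS_i)=0$.

The sets $X_i=V(S_i)\cup\{u_i,v_i\}$ have size at most $p=\rho k+2$. The pairs are disjoint, so each set occurs as $X_i$ at most $p$ times. Hence there are at least $\kappa/(2p^2)$ distinct sets $X_i$ of one size.

Put $s=2^{p^\rho}m+p$. If $\kappa\geq2p^2\,p!\,s^p$, then by the sunflower lemma [12] some $s$ of these sets have all their pairwise intersections equal to one set $C$. Discard the at most $p$ indices whose pair meets $C$. There are at most $2^{p^\rho}$ candidates on $C$, so $m$ of the remaining indices have the same candidate $Y=S_i[C]$. For these indices, set $Q_i=X_i\setminus C$. All steps take polynomial time for fixed $k$. ∎

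The next theorem needs no closure property.

**Theorem 9.** *A search problem is tame if and only if $\kappa_k(n)\leq n^{o(1)}$ for every fixed $k$. Moreover, for fixed $k$, $d_k(n)$ is bounded if and only if $\kappa_k(n)$ is bounded.*

*Proof.* Suppose that an $n$-vertex instance $I$ has $m$ switches at level $k$. For $b\in[\lfloor\log m\rfloor]$, let $A_b$ contain those $i$ for which the $b$-th lowest bit of $i-1$ is one. By (1), the instances $\tau_{A_b}I$ are shattered. By Lemma 8, for fixed $k$ we thus have $\log(\kappa_k(n)+1)=O(d_k(n)+1)$. This gives both forward implications.

Conversely, take $d=d_k(n)$ shattered instances and let $U$ be the union of their $k$-kernels. A permutation that fixes $U$ pointwise preserves all $d$ labels of every candidate of size at most $k$. Every labeling is therefore produced by a candidate that touches only $U$ and a fixed set of at most $\rho k$ further vertices. Counting these candidates gives
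$$d\leq\rho k\log\bigl(d\,\kappa_k(n)+\rho k+1\bigr).$$
If $\kappa_k(n)$ is bounded, then so is $d$. If $\kappa_k(n)\leq n^{o(1)}$, then substituting $d=O(\log n)$ on the right gives $d=o(\log n)$. ∎

We call $\mathcal P$ *effectively wild* if, for some fixed $k$, an instance whose $k$-kernel has at least $m$ vertices can be constructed in time $m^{O(1)}$. Whenever we use this notion together with additivity or padding, we also assume that the corresponding operation is computable in polynomial time.

For example, consider a graph consisting of disjoint edges. Vertices on different edges are not $2$-twins for Independent Set or for Matching, so both problems are effectively wild. In contrast, Dominating Set on graphs of degree at most $\Delta$ is tame, because an instance with a solution of size at most $k$ has at most $k(\Delta+1)$ vertices.

Under either closure property, a wild problem has essentially the largest possible dimension.

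**Theorem 10.** *Let $\mathcal P$ be wild, and additive or paddable. There is an $\alpha>0$ such that, for every sufficiently large $k$, we have $d_k(n)\geq\alpha k\log n$ for infinitely many $n$.*

*Proof.* By Theorem 9 and Lemma 8, there are $k_0$ and $\eta>0$ such that, for infinitely many $n$, some $n$-vertex instance $I$ has $m\geq n^\eta$ switches at level $k_0$. Let $k\geq k_0$ and $r=\lfloor k/k_0\rfloor$, and take $r$ disjoint copies of $V(I)$.

For $a\in[r]$ and $A\subseteq[m]$, place $\tau_AI$ on the $a$-th copy. Extend it to the other copies by padding, or by adding copies of $I$. Consider the candidate that equals $S_{i_1},\dots,S_{i_r}$ on the respective copies. By (1), it solves this instance if and only if $i_a\notin A$. Using the sets $A_b$ from the previous proof in each copy, we obtain $d_k(rn)\geq r\lfloor\log m\rfloor$. Thus $\alpha=\eta/(4k_0)$ works. ∎

## 4 Consistency Checking for Wild Problems

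For the lower bound we need samples that query several switches at once.

**Definition 11.** An *$(r,m,k)$-switchboard* consists of an instance $M$, a bit $\lambda$, and involutions $\sigma_1,\dots,\sigma_m$ of $V(M)$ that move pairwise disjoint sets of vertices. Write $\sigma_A=\prod_{j\in A}\sigma_j$. We require that for every nonempty $R\subseteq[m]$ with $|R|\leq r$ there is a candidate $S_R$ of size at most $k$ such that
$$f_M(S_R)=\lambda,\qquad\text{and}\qquad f_M(\sigma_AS_R)=1-\lambda\ \text{ whenever }|A\cap R|=1.$$
The switchboard is *strong* if the second equality holds whenever $A\cap R\neq\emptyset$.

**Lemma 12.** *Let $\mathcal P$ be additive or paddable, and let $I$ be an $n$-vertex instance with $m$ switches at level $k_0$. Then for every $r\geq1$ there is an $(r,m,rk_0)$-switchboard on at most $(r+1)n$ vertices. In the additive case it can be chosen to be strong.*

*Proof.* Suppose first that $\mathcal P$ is additive. Let $M$ be the sum of $r$ copies of $I$, let $\sigma_j$ apply $\tau_j$ in every copy, and let $\lambda=1$. Write $R=\{i_1,\dots,i_r\}$, with repetitions if necessary, and let $S_R$ equal $S_{i_a}$ on the $a$-th copy. By additivity and (1), $f_M(\sigma_AS_R)=1$ if and only if $A\cap R=\emptyset$.

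Now suppose that $\mathcal P$ is paddable, and let $\lambda=f_I(Y)$. For each $i$, let $T_i$ be the one of $S_i$ and $\tau_iS_i$ with $f_I(T_i)=1-\lambda$. In both cases $V(T_i)\subseteq C\cup Q_i$ and $T_i[C]=Y$.

Obtain $M$ by padding $I$ with a fresh copy $Q_i'$ of each set $Q_i$. Let $\sigma_i$ exchange every vertex of $Q_i$ with its copy, and put $S_R=\bigcup_{i\in R}\sigma_iT_i$. Each item of $\sigma_iT_i$ outside of $Y$ contains a padding vertex. Therefore
$$(\sigma_AS_R)[V(I)]=Y\cup\bigcup_{i\in A\cap R}T_i.$$
This candidate is $Y$ if $A=\emptyset$, and it is $T_i$ if $A\cap R=\{i\}$. The two required equalities follow. ∎

In the paddable case we have no control over $f_I(T_i\cup T_j)$. This is why we need exact hitting sets.

**Theorem 13.** *Let $\mathcal P$ be wild, and additive or paddable.*

1. *Under Hypothesis 6, ConsCheck: $\mathcal P$ has no fixed-parameter algorithm, even a randomized one.*
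2. *If $\mathcal P$ is effectively wild, then ConsCheck: $\mathcal P$ is $\mathsf{W[1]}$-hard.*
3. *If $\mathcal P$ is effectively wild and additive, then ConsCheck: $\mathcal P$ is $\mathsf{W[2]}$-hard. Under ETH and for computable $g,h$, it cannot be solved in time $g(k)\cdot|\mathcal I|^{o(k)}$, even if the output may have size $h(k)$.*

*Proof.* Let $(\mathcal A,r)$ be an instance of Hitting Set with $\mathcal A\neq\emptyset$ and universe contained in $[m]$. Suppose that we have an instance with $m$ switches at a fixed level $k_0$.

*Construction.* Set $k=rk_0$ and take the switchboard from Lemma 12. Let $\mathcal I$ contain the sample $(M,\lambda)$ and, for every $A\in\mathcal A$, the sample $(\sigma_AM,1-\lambda)$.

*Correctness.* Recall that $f_{\sigma_AM}(S)=f_M(\sigma_AS)$. If $R$ is an exact hitting set of size at most $r$, then $S_R$ is consistent with $\mathcal I$. If the switchboard is strong, $R$ need not be exact.

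Conversely, let $T$ be any consistent candidate. Let $L$ contain those $j$ for which $T$ touches a vertex moved by $\sigma_j$, so that $|L|\leq\rho|T|$. If some $A\in\mathcal A$ were disjoint from $L$, then $\sigma_AT=T$, and $T$ would give $M$ and $\sigma_AM$ the same label. Hence $L$ is a hitting set. In particular, a consistent candidate of size at most $k$ yields a hitting set of size at most $\gamma r$, where $\gamma=\rho k_0$ is a constant.

*Conclusion.* If $\mathcal P$ is effectively wild, then the construction takes polynomial time by Lemmas 8 and 12. Statements 2 and 3 now follow from Fact 5.

For Statement 1, suppose that a randomized fixed-parameter algorithm exists. By Theorem 9 and Lemma 8, there is a $k_0$ such that, for infinitely many $m$, some instance with $m^{O(1)}$ vertices has $m$ switches at level $k_0$. Fact 5(1) reduces $q$-Clique on $N$-vertex graphs to the gap problem with $\gamma=\rho k_0$. Its outputs have size at most $h(q)N^b$ and parameter at most $h(q)$, for some function $h$ and constant $b$.

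Fix $q$, take one of the above values of $m$, and set $N=\lfloor m^{1/(b+1)}\rfloor$. For large $m$, the universe produced by the reduction fits into $[m]$. Supply the switchboards for all $r\leq h(q)$ as advice. The assumed algorithm then decides $q$-Clique on $N$-vertex graphs in randomized time $O(N^{b'})$, where only the hidden constant depends on $q$.

After amplifying the success probability and fixing the random bits [1], we obtain circuits of size $N^c$ for infinitely many $N$, with $c$ independent of $q$. This contradicts Hypothesis 6. ∎

## 5 Consistency Checking for Tame Problems

Small kernels alone do not give an algorithm, because a label may still depend on how many vertices a candidate touches outside of the kernel. We now use the closure properties to control this dependence.

Fix $k$. For an instance $I$, let $K_I$ be its $k$-kernel and let $W_I=V(I)\setminus K_I$. We call $I$

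- *local* if $f_I(S)=f_I(S[K_I])$ whenever $|S|\leq k$;
- *confined* if no solution of size at most $k$ touches $W_I$.

**Lemma 14.** *Let $\mathcal P$ be additive or paddable, let $n\geq4\rho k$, and suppose that $\kappa_{2k}(2n)<n/4$. Then all $n$-vertex instances are local, or all of them are confined.*

*Proof.* Suppose that some $n$-vertex instance $I'$, with vertex set $V'$, is not confined. We show that every $n$-vertex instance $I$ is local. We may assume that its vertex set $V$ is disjoint from $V'$. We may also assume that $I$ has a solution $S_0$ of size at most $k$, since otherwise it is trivially local.

In the paddable case, let $M$ be $I$ padded with $V'$ and let $S'=\emptyset$. In the additive case, let $M=I\oplus I'$ and let $S'$ be any solution of $I'$ of size at most $k$. In both cases,
$$f_M(S\cup S')=f_I(S)\quad\text{for every candidate $S$ on $V$}.\tag{2}$$

The largest class $W$ of $2k$-twins in $M$ contains more than $3n/4$ vertices from each of $V$ and $V'$. By (2), the vertices of $W\cap V$ are $k$-twins in $I$. They form a majority of $V$, so $W\cap V\subseteq W_I$. Fix $w\in W\cap V$. It suffices to prove that
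$$f_I(S)=f_I(S-w)\quad\text{whenever }|S|\leq k.\tag{3}$$
Indeed, by symmetry (3) then holds for every vertex of $W_I$, and we can remove these vertices one at a time.

In the paddable case, exchange $w$ with a vertex of $W\cap V'$. This preserves $f_M(S)$, and the resulting candidate restricts to $S-w$ on $V$. This proves (3).

In the additive case, the argument above with $S_0$ in place of $S'$ gives $W\cap V'\subseteq W_{I'}$. Some solution of $I'$ of size at most $k$ touches $W_{I'}$. After exchanging two twins, we may therefore choose $S'$ so that it touches a vertex $w'\in W\cap V'$. As $|W\cap V'|>\rho k$, there is also a vertex $w''\in W\cap V'$ that $S'$ does not touch.

Suppose that $\rho=1$. We may assume that $w\in S$. Applying $(w\,w'')$ to $S\cup S'$ gives
$$f_I(S)=f_I(S-w)\cdot f_{I'}(S'\cup\{w''\})\leq f_I(S-w).$$
Applying $(w\,w')$ to $(S-w)\cup S'$ gives
$$f_I(S-w)=f_I(S)\cdot f_{I'}(S'-w')\leq f_I(S).$$
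Together these prove (3).

Finally, suppose that $\rho\geq2$. Exchanging $w'$ with a vertex of $W\cap V$ not touched by $S_0$ turns the solution $S_0\cup S'$ into a solution of $M$ with a crossing item. Hence $f_M$ ignores crossing items. Now apply $(w\,w'')$ to $S\cup S'$. The items containing $w$ become crossing, and all other items are unchanged. Thus $f_M(S\cup S')=f_M((S-w)\cup S')$, and (3) follows from (2). ∎

**Theorem 15.** *Let $\mathcal P$ be tame, and additive or paddable. Then ConsCheck: $\mathcal P$ can be solved in fixed-parameter time with at most $tn^2$ calls to Twin Test: $\mathcal P$, each with parameter $k$.*

*Proof.* We use the calls to compute the kernel $K_i$ of each sample $I_i$. Let $Z_i$ consist of $\rho k$ vertices outside of $K_i$, or of all such vertices if there are fewer. A permutation of the vertices outside of $K_i$ moves any candidate of size at most $k$ into $K_i\cup Z_i$. We can therefore decide whether $I_i$ is local, and whether it is confined, by inspecting at most
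$$B=(\kappa_k(n)+\rho k+1)^{\rho k}$$
candidates. We distinguish three cases.

If all samples are local, we branch, starting from $S=\emptyset$. If $S$ is consistent, we output it. Otherwise, provided that $|S|<k$, we choose a sample $I_i$ that $S$ labels incorrectly and try adding each item on $K_i$ that is not yet in $S$. A consistent $T\supseteq S$ of size at most $k$ satisfies $T[K_i]\neq S[K_i]$, so some branch remains inside $T$. The search tree has at most $B$ leaves.

If all samples are confined, we list the at most $B$ solutions of size at most $k$ of each sample. If there is a positive sample, we test each member of its list. Otherwise, we enumerate candidates of size at most $k$ until we find one that lies in no list or none remain. This takes at most $tB+1$ attempts.

In the remaining case we try all candidates. By Theorem 9 and Lemma 14, this case arises only when $n$ is bounded by a function of $k$.

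Finally, Theorem 9 gives $B\leq n^{o(1)}$ for each fixed $k$. Hence $B\leq g(k)\cdot n$ for some function $g$. ∎

We can now state the characterization.

**Theorem 16 (Main Theorem).** *Assume Hypothesis 6. For every additive or paddable search problem $\mathcal P$, the following are equivalent.*

1. *$\mathcal P\in\mathsf{FPT\text{-}PAC}$.*
2. *ConsCheck: $\mathcal P$ has a randomized fixed-parameter algorithm.*
3. *$d_k(n)=o(\log n)$ for every fixed $k$, and Twin Test: $\mathcal P$ has a randomized fixed-parameter algorithm.*

*The deterministic versions of 2 and 3 are also equivalent. In particular, these equivalences hold for $\mathcal Q^\circ$, for every search problem $\mathcal Q$.*

*Proof.* Statements 1 and 2 are equivalent by Fact 4. Statement 2 implies tameness by Theorem 13, and Twin Test is a special case of consistency checking. Statement 3 implies Statement 2 by Theorem 15, after reducing the error probability of each call by repetition. ∎

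Neither direction holds for arbitrary problems on a common vertex set.

**Proposition 17.** *Some wild problem admits polynomial-time consistency checking. Some tame problem with a fixed-parameter Twin Test has $\mathsf{W[1]}$-hard consistency checking.*

*Proof.* In Split Graph, a solution is a clique whose complement is independent. Consider a star with $m$ leaves together with $m$ isolated vertices. The center forms a solution with any leaf but with no isolated vertex, so the $2$-kernel has at least $m$ vertices. However, all solutions of an instance can be listed in polynomial time [13], and the second case of our algorithm needs only these lists.

For the second claim, let an instance be a graph with a marked vertex set $U$, and let its solutions be the vertex covers of size exactly $|U|$. The vertices outside of all minimal vertex covers of size at most $k$ are $k$-twins. The at most $k2^k$ other vertices can be found by branching. Hence the problem is tame, and Twin Test reduces to checking a number of candidates bounded in $k$.

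Now let $H$ be a graph with at least $k+2$ vertices. In every sample, mark $k$ vertices of $V(H)$. Use the edgeless graph as a positive sample. For each edge $uv$ of $H$, use as a negative sample the graph consisting of all pairs that contain $u$ or $v$. A set of size $k$ covers this graph exactly when it contains both $u$ and $v$. The consistent candidates are thus the independent sets of size $k$ in $H$. ∎

## 6 Consistency Checking for MSO-Definable Problems

Let $\varphi(X)$ be a formula of monadic second-order logic ($\mathrm{MSO}_2$) with a free vertex set variable. Let $\mathcal P_{\varphi,w}$ be the search problem that it defines on graphs of treewidth at most $w$. Courcelle's theorem does not solve ConsCheck: $\mathcal P_{\varphi,w}$, because the samples need not share a tree decomposition. We use two known tools.

- Graphs of treewidth at most $w$ are encoded by a regular language of labeled binary trees, with vertices represented by distinct leaves. A code can be computed in fixed-parameter time with respect to $w$. Formulas on graphs translate effectively to MSO formulas on codes, and hence to deterministic bottom-up tree automata [5, 9].
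- A *cost formula* is an MSO formula that may contain positive occurrences of atoms $|X|\leq N$. Its value on a tree is the least $N$ that satisfies it, or $\infty$. Given cost formulas $\alpha$ and $\beta$, it is decidable whether $\beta$ is bounded on every set of finite trees on which $\alpha$ is bounded (Colcombet and Löding [8]).

**Theorem 18.** *For every $\varphi$ and $w$, either $\kappa_k(n)$ is bounded by a computable function of $k$, or $\mathcal P_{\varphi,w}$ is effectively wild. It is decidable from $\varphi$ and $w$ which case holds.*

*Proof.* Call vertex sets $R,R'$ *$k$-separated* if no vertex of $R$ is a $k$-twin of a vertex of $R'$. Consider a graph whose $k$-kernel has size $\kappa>0$, and let $W$ be its largest twin class. One of any two $k$-separated sets avoids $W$ and so has size at most $\kappa$. Conversely, a minimal union of twin classes with at least $\kappa/2$ vertices has fewer than $\kappa/2+|W|$ vertices. This union and its complement are $k$-separated, and both have size at least $\kappa/2$.

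Consider codes with two marked vertex sets $R,R'$. Let $\beta$ be the cost formula $|R|\leq N\lor|R'|\leq N$. Let $\alpha$ state that the tree is such a code and that
$$\forall u\in R\ \ \forall v\in R'\ \ \exists S\ \Bigl(|S|\leq N\ \land\ \bigl(\varphi(S)\not\leftrightarrow\varphi((u\,v)S)\bigr)\Bigr).$$
The value of $\beta$ is $\min(|R|,|R'|)$. The value of $\alpha$ is at most $k$ exactly when $R,R'$ are $k$-separated. Hence $\kappa_k(n)$ is bounded for every $k$ if and only if $\beta$ is bounded wherever $\alpha$ is, and this is decidable.

For each $k$, we can compute an automaton that accepts the codes with $k$-separated $R,R'$. Let it have $q_k$ states. If every accepted tree has $\min(|R|,|R'|)\leq2^{q_k}$, then $\kappa_k(n)\leq2^{q_k+1}$.

Otherwise, fix an accepted tree in which both sets are larger than $2^{q_k}$. Some root-to-leaf path contains $q_k+1$ nodes that have leaves of $R$ in both subtrees. Two of these nodes receive the same state, and the part of the tree between them contains a leaf of $R$. Repeat this part $m$ times, and then apply the same step to $R'$ in the resulting tree. We obtain an accepted tree of size $O(m^2)$ with $|R|,|R'|\geq m$. It encodes a graph whose $k$-kernel has at least $m$ vertices. ∎

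**Corollary 19.** *Let $\mathcal P_{\varphi,w}$ be additive under disjoint unions or paddable by isolated vertices. If $d_k(n)$ is bounded for every $k$, then consistency checking is fixed-parameter tractable and $\mathcal P_{\varphi,w}\in\mathsf{FPT\text{-}PAC_{time}}$. Otherwise consistency checking is $\mathsf{W[1]}$-hard. It is decidable which case holds.*

*Proof.* Twin Test concerns a single graph and is expressible by a formula depending on $k$. It is therefore fixed-parameter tractable by Courcelle's theorem. Now apply Theorems 9, 13, 15 and 18 and Fact 4. ∎

## 7 Deletion Problems: Improper Learning and Juntas

The lower bounds so far concern proper learning, and some of them disappear for improper learners. For example, a hidden independent set defines a conjunction of non-edges, and conjunctions are efficiently learnable [23]. The situation is different for *monotone* problems, in which every superset of a solution is a solution.

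A *$j$-junta* is a function on $\{0,1\}^N$ that depends on at most $j$ variables. We say that *juntas are fixed-parameter learnable* if they can be improperly PAC-learned under all distributions in time $g(j)\cdot\mathrm{poly}(N,1/\varepsilon,1/\delta)$. We know of no such algorithm, even for the uniform distribution; see [21].

**Theorem 20.** *Let $\mathcal P$ be monotone, additive and effectively wild. If $\mathcal P$ has an improper fixed-parameter learner, then juntas are fixed-parameter learnable.*

*Proof.* We first express a clause and then a conjunction of clauses. As in [17], each clause uses its own copy of the variables.

*Construction.* Identify the literals over $N$ variables with $[2N]$. For $x\in\{0,1\}^N$, let $A(x)$ be the set of literals that are true under $x$. By Lemma 8, we can construct an instance $I$ with $2N+1$ switches at a fixed level $k_0$.

Let $I'$ be a disjoint copy of $I$, with primes denoting copied objects, and let $M=I\oplus I'$. For $i\in[2N]$, let $\sigma_i$ exchange each vertex of $Q_i$ with its copy. Given $x$, obtain $M_x$ by taking the sum of $2^j$ copies of $M$ and applying $\sigma_{A(x)}$ in each copy.

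*Correctness.* The non-solution $\tau_iS_i$ contains $Y$, so monotonicity gives $f_I(Y)=0$. Monotonicity also implies that $f_M$ ignores crossing items. For a nonempty clause $R\subseteq[2N]$, define
$$S_R=S'_{2N+1}\cup\bigcup_{i\in R}\sigma_iS_i.$$
For $A\subseteq[2N]$, the restriction of $\sigma_AS_R$ to $V(I')$ contains the solution $S'_{2N+1}$. Its restriction to $V(I)$ is $Y\cup\bigcup_{i\in A\cap R}S_i$. Therefore
$$f_M(\sigma_AS_R)=1\iff A\cap R\neq\emptyset.\tag{4}$$

For $j\geq1$, every $j$-junta $F$ is a conjunction of $2^j$ nonempty clauses $R_a$ with at most $j+1$ literals each; we add tautologies if necessary. Let $S^*$ equal $S_{R_a}$ on the $a$-th copy of $M$. Then $|S^*|\leq k:=2^j(j+2)k_0$, and (4) gives $f_{M_x}(S^*)=F(x)$ for all $x$.

We thus turn each example $(x,F(x))$ into $(M_x,F(x))$, run the learner with parameter $k$, and compose its hypothesis with the map $x\mapsto M_x$. The error is unchanged. ∎

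Equation (4) also provides strong switchboards with $\lambda=0$. Consistency checking for these problems is therefore $\mathsf{W[2]}$-hard with a single negative sample. In contrast, bounding the number of negative samples makes Matching and 2-Coloring tractable [13].

The converse reduction uses the standard composition argument for tree automata.

**Theorem 21.** *Let $\mathcal P$ be a graph problem defined by an $\mathrm{MSO}_2$ formula with a free vertex set variable. Suppose that every graph with a solution of size at most $k$ has treewidth at most $w(k)$, for a computable function $w$. If juntas are fixed-parameter learnable, then $\mathcal P$ has an improper fixed-parameter learner.*

*Proof.* We encode each graph $G$ on $[n]$ by a bit string so that every candidate of size at most $k$ becomes a junta.

*Construction.* One bit stores $f_G(\emptyset)$. Another stores whether the treewidth exceeds $w(k)$, and if so, all remaining bits are zero. Otherwise, deterministically compute a tree code of $G$, and consider the automaton that accepts the code when the marked leaves form a solution.

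For a node $x$ and an ancestor $y$, possibly equal to $x$, let $h_{x,y}$ map the state at $x$ to the resulting state at $y$, assuming that no leaf outside the subtree of $x$ is marked. For each triple $(a,b,c)\in[n]^3$, let $x$ be the lowest common ancestor of $a,b$, and let $y$ be that of $a,b,c$. Record

- the label of $x$, the map $h_{x,\mathrm{root}}$, and whether $x=y$;
- if $x\neq y$, which child $y'$ of $y$ has $x$ in its subtree, and the map $h_{x,y'}$.

Each record occupies $\ell(k)$ bits for some function $\ell$. The string can be computed in fixed-parameter time.

*Correctness.* Fix $S$ with $|S|\leq k$. If $S$ is empty or the treewidth exceeds $w(k)$, the first two bits determine $f_G(S)$.

Otherwise, consider the lowest common ancestors of pairs from $S$, including the leaves of $S$ themselves. The records for $S^3$ determine which elements of $S$ lie below each of these nodes, and on which side. They therefore determine the ordered binary tree formed by these nodes. No marked subtree branches off the path between two consecutive nodes of this tree. The recorded labels and maps thus determine all of their states from the bottom up, and finally the state at the root.

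Hence $f_G(S)$ is a fixed function of at most $\ell(k)k^3+2$ positions of the string. We run the junta learner on the encoded samples and compose its hypothesis with the encoding. ∎

We conclude with the problem $\mathcal H$-Deletion, in which a vertex set $S$ is a solution of $G$ if $G-S\in\mathcal H$. An *obstruction* of a hereditary class $\mathcal H$ is a minimal forbidden induced subgraph. The learnability in the first item below is due to [6].

**Corollary 22.** *Let $\mathcal H$ be a hereditary graph class that is closed under disjoint unions and recognizable in polynomial time.*

1. *If $\mathcal H$ has finitely many obstructions, then $\mathcal H$-Deletion is tame and in $\mathsf{FPT\text{-}PAC_{time}}$.*
2. *Otherwise it is wild, and under Hypothesis 6 it is not in $\mathsf{FPT\text{-}PAC}$.*
3. *If $\mathcal H$ has infinitely many obstructions and is minor-closed, then consistency checking is $\mathsf{W[2]}$-hard, and an improper fixed-parameter learner would make juntas fixed-parameter learnable.*
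4. *If, in addition, $\mathcal H$ has bounded treewidth, then such a learner exists if and only if juntas are fixed-parameter learnable. This applies in particular to Feedback Vertex Set.*

*Proof.* The problem is monotone and additive. If all obstructions have at most $s$ vertices, then branching lists the at most $s^k$ minimal solutions of size at most $k$. Two vertices are $k$-twins exactly when their transposition preserves this list. Thus $\kappa_k(n)\leq ks^k$ and Twin Test is fixed-parameter tractable. Theorems 9 and 15 and Fact 4 give Statement 1.

Next, let $F$ be an obstruction with $m\geq2$ vertices, and consider the disjoint union of $F$ and a copy $F'$. A pair of vertices is a solution exactly when it meets both copies. Hence no vertex of $F$ is a $2$-twin of a vertex of $F'$, and $\kappa_2(2m)\geq m$. Theorems 9 and 16 give Statement 2.

A minor-closed class has finitely many excluded minors and is therefore MSO-definable [9]. Delete edges from an obstruction for as long as it remains outside of $\mathcal H$. The result is still an obstruction, and all of its edges belong to a minimal model of some excluded minor $Z$. It is a forest with at most $|E(Z)|$ additional edges, so its treewidth is bounded by a constant. The $2$-kernels are thus unbounded already on graphs of some fixed treewidth. By Theorem 18 the problem is effectively wild, and Theorems 13 and 20 give Statement 3.

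Finally, if the graphs in $\mathcal H$ have treewidth at most $w_0$, then Theorem 21 applies with $w(k)=w_0+k$. ∎

## 8 Concluding Remarks

For additive and paddable problems, the irregular behavior of consistency checking has a common explanation. In a tame problem, each sample distinguishes only a subpolynomial number of vertices, and handling many samples reduces to handling two. In a wild problem, the sample complexity is of maximum order for infinitely many $n$, and permuted copies of one instance encode a gap version of Hitting Set.

Two questions remain. The first concerns problems on a common vertex set that have neither closure property, such as Split Graph. Proposition 17 shows that they require a different criterion. The second concerns improper learning of wild problems that are not monotone, where Independent Set shows that efficient algorithms can exist and we have no general classification.
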